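# Sharp Local Minimax Bounds for Estimating a Profit Frontier from Prices and Profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou (2015) estimates profit frontiers of order $\alpha<1$ at the parametric rate from the profits of firms that face less favorable prices, and asks for better performance near the full frontier. We determine how accurately the full frontier can be estimated at a fixed price vector. The technology is a closed convex set in $\mathbb R^d$ with free disposal and a nonempty bounded set of optimal plans. Prices and the unobserved production plans have a joint density that is bounded below near the optimum, and no smoothness is assumed. We show that the local minimax error based on prices and profits has exact order $n^{-1/d}$ at every such technology, whether flat, curved or kinked. When every good is produced or used at the optimum, we also find the exact order for estimators that, like Zhou's, see only the profits of the comparison firms. It lies between $n^{-1/(d+1)}$ and $n^{-1/(2d)}$, and an empirical quantile attains it. We give parallel results when the density of profit, rather than of plans, is bounded below. Our bounds are sharp, up to constants, in the confidence level and in a given number of adversarial outliers.

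**Keywords and phrases.** Profit function, local minimax lower bound, convex duality, efficiency analysis.

**JEL classifications.** C13, C14, D24.

## 1 Introduction

The profit efficiency of a firm is measured against the largest profit attainable at the prices it faces. This benchmark must be estimated, often from data that record prices and profits but not quantities. Aguiar et al. (2020) describe such settings and study identification in them. In this paper we ask how accurate the estimate can be.

Building on Cazals et al. (2002), Aragon et al. (2005) and Martins-Filho and Yao (2008), Zhou (2015) defines the profit frontier of order $\alpha$. It is the $\alpha$-quantile of profit among *comparison firms*, those with output prices no higher and input prices no lower than the prices of interest. Zhou's kernel estimator is $\sqrt n$ asymptotically normal for fixed $\alpha<1$. It performs poorly as $\alpha$ approaches one, and the paper leaves the reduction of this boundary bias as an open direction. This raises two questions. Can a better treatment of the comparison profits solve the problem? If not, how much is gained by using all prices and profits?

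For production frontiers, minimax rates were found by Korostelev et al. (1995). The rates of the DEA and FDH estimators are given by Kneip et al. (1998) and Park et al. (2000). Härdle et al. (1995) express the minimax rate for a boundary through its smoothness and the decay of the density near it, and Daouia et al. (2010) use extreme value methods to extrapolate to the frontier. The profit problem differs in two ways. First, a profit function is convex, so the region below it is generally not convex and the convex hull of the data overshoots it. Second, when profits arise from production plans, the smoothness of the frontier and the decay of the density are both determined by the technology.

A profit function is also a support function. Guntuboyina (2012) obtains minimax rates for support functions measured with noise, and Goldenshluger and Spokoiny (2006) study their recovery from noisy tomographic data in the plane. These bounds concern the worst case over a class. Closest in spirit to ours are Cai and Low (2015) and Cai et al. (2018), who find the best pointwise accuracy at each univariate convex function and each planar convex set under Gaussian noise. That accuracy depends strongly on the shape of the function or set.

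We prove matching lower and upper bounds around each technology, in every dimension. Our main finding is that shape does not affect the rate. If prices and plans have a density bounded below near a bounded set of optimal plans, and $k$ observations may be corrupted, the local minimax error from prices and profits at confidence level $1-\eta$ has order
$$
\left(\frac{k+\log(1/\eta)}{n}\right)^{1/d}.
$$
A technology with many nearly optimal plans has few prices at which they all remain nearly optimal, and the two effects cancel. The cancellation is a local form of the Mahler volume relation between a convex body and its polar, which Arya et al. (2019) use for polytope approximation. The main difficulty in the lower bound is that a change in the technology affects the distribution of profit at all prices. We construct a change whose total effect is small, even if plans are independent of prices.

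The same construction answers the first question in the negative, provided every good is produced or used at the optimum. Without further assumptions, such as smoothness of the density, no kernel, bandwidth or extrapolation applied to the comparison profits improves the local minimax rate of an empirical quantile. That rate is always slower than the one available from all prices and profits.

Section 2 presents the model and the estimators. Section 3 gives the assumptions and theorems, Section 4 gives examples and Section 5 concludes. All proofs are in the appendix.

## 2 Model and Estimation

### 2.1 The full profit frontier

There are $d\ge2$ goods, each an input or an output, and we put $m=d-1$. A plan is a vector $z=(z',z_d)\in\mathbb R^m\times\mathbb R$, with inputs entered negatively. A technology $T\subset\mathbb R^d$ has profit function $\pi(Q)=\sup_{z\in T}Q\cdot z$ for $Q\in\mathbb R^d_{++}$. The $n$ firms are independent and identically distributed. Firm $i$ faces prices $Q_i$ and earns $\Pi_i\le\pi(Q_i)$. When its plan $Z_i\in T$ is modeled, $\Pi_i=Q_i\cdot Z_i$.

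We estimate $\pi(q)$ at a fixed $q\in\mathbb R^d_{++}$, choosing units so that $q=(u,1)$. Zhou's conditioning set is
$$
\mathcal C=\{Q: Q_j\le q_j\text{ for outputs},\ Q_j\ge q_j\text{ for inputs}\}.
$$
We consider three kinds of data.

- *Comparison data* record $\Pi_i$ if $Q_i\in\mathcal C$, and a blank otherwise.
- *Price-profit data* record $(Q_i,\Pi_i)$.
- *Plan data* record $(Q_i,Z_i)$. They serve as a benchmark.

Zhou's estimator is a function of the comparison data. This remains true if its order, kernel and bandwidth are chosen from those data.

To allow for outliers, we let an adversary inspect the sample and replace at most $k\ge0$ observations, possibly at random. We call this a *$k$-contamination*. The bound $k$ is known.

The technology enters our results through the set of nearly optimal plans and its volume,
$$
S_t=\{z\in T:q\cdot z\ge\pi(q)-t\},\qquad V(t)=|S_t|.
$$
Here $|\cdot|$ denotes Lebesgue measure for sets and Euclidean length for vectors. We write $e_j$ for the $j$th unit vector.

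### 2.2 Estimation

For plan data, let $\hat\pi$ be the $(k+1)$th largest value of $q\cdot Z_i$. For comparison data, let $\hat\pi$ be the $(k+1)$th largest recorded profit. With $N$ comparison firms, this is the empirical frontier of order $\alpha=1-k/N$. If there are at most $k$ values, set $\hat\pi=0$.

For price-profit data, write $Q_i=Q_{i,d}(X_i,1)$ and $Y_i=\Pi_i/Q_{i,d}$. For a symmetric convex body $K\subset\mathbb R^m$, define
$$
L_K(x)=\inf\big\{\lambda(x):\ \lambda\text{ affine},\ \#\{i:X_i\in x+K,\ Y_i>\lambda(X_i)\}\le k\big\}.
$$
For $k=0$ this is the local linear envelope of Hall et al. (1998). We select both the size and the shape of $K$ from the data.

Let $\rho$ and $R$ be the constants of Section 3.1. Put $\tau_j=2^{-j}\rho R$ and $K_0=\{v:|v|\le\rho/4\}$. Given $K_j$, proceed as follows.

1. By a fixed rule, choose a finite symmetric set $G_j\subset160K_j\cap\{|v|\le\rho/2\}$ such that $G_j+K_j/4$ covers this intersection.
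2. Let $H_j$ be the convex hull of the points $v\in G_j$ for which
$$
L_{K_j}(u+v)+L_{K_j}(u-v)-2L_{K_j}(u)\le4\tau_j.\tag{1}
$$
3. Set $K_{j+1}=H_j/40$. If a value in (1) is infinite or $H_j$ has empty interior, set $K_{j+1}=K_j$ instead.

Let $\hat\pi_0$ be the projection of $L_{K_0}(u)$ on $[-R|q|,R|q|]$. For $j\ge1$, let $\hat\pi_j$ be the projection of $L_{K_j}(u)$ on $[\hat\pi_{j-1}-2\tau_j,\hat\pi_{j-1}+2\tau_j]$. The estimator is $\hat\pi=\hat\pi_{\lceil\log_2n\rceil}$.

Only finitely many windows can occur at each step, so $\hat\pi$ is measurable. The size of $G_j$ can be bounded in terms of $d$, so for $k=0$ only $O(\log n)$ envelopes are evaluated, each by a linear program. The comparison of estimates across scales goes back to Lepski (1990), and Jirak et al. (2014) apply it to univariate regression with one-sided errors.

## 3 Characterization of the minimax error

### 3.1 Assumptions

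**Assumption 1.** *$T$ is nonempty, closed and convex, $T-\mathbb R^d_+=T$, and $\pi(q)<\infty$. For some $\delta,R>0$, $S_\delta\subset\{|z|\le R\}$.*

Fix $\rho>0$ with $\rho\le\min\{1/2,\delta/(2R)\}$ and $\rho<\min_ju_j$. Define a neighborhood of $q$ by
$$
N_\rho=\{s(x,1):|x-u|\le\rho,\ |s-1|\le\rho\}.
$$

**Assumption 2.** *For some $a>0$, one of the following holds.*

**2A** *The law $\mu$ of $(Q,Z)$ is at least $a$ times Lebesgue measure on $N_\rho\times S_\delta$.*

**2B** *The law $\mu$ of $(Q,\Pi)$ is at least $a$ times Lebesgue measure on $\{(Q,y):Q\in N_\rho,\ \pi(Q)-\delta\le y\le\pi(Q)\}$.*

A *model* is a pair $(T,\mu)$. Assumption 2A is a local version of the positivity condition usual in the DEA literature. It allows technical and allocative inefficiency, and plans may depend on prices. Assumption 2B is a local version of the positivity condition in Zhou's Assumption 4(i). We do not impose Zhou's smoothness conditions.

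The last assumption is used only for comparison data.

**Assumption 3.** *(i) Every plan in $T$ is dominated coordinatewise by a plan in $T$ with nonnegative output coordinates and nonpositive input coordinates. (ii) For some $r>0$, every plan in $S_\delta$ has output coordinates at least $r$ and input coordinates at most $-r$.*

Part (i) expresses the division of goods into inputs and outputs. It implies $\pi(Q)\le\pi(q)$ on $\mathcal C$. Part (ii) says that every good is produced or used near the optimum.

Throughout, $c,C,a_0,t_0$ are positive constants that depend only on $d,q,a,\delta,\rho,R$ and, when relevant, $r$. The values of $c$ and $C$ may change from line to line.

### 3.2 Lower and Upper Bounds

Define $I(t)$ by the following table.

| Data | Assumption 2A | Assumption 2B |
|---|---|---|
| Comparison | $t^dV(t)$ | $t^{d+1}$ |
| Price-profit | $t^d$ | $t^{d+1}/V(t)$ |
| Plan | $V(t)$ | not considered |

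In the statements below, fix one of these five cases. Fix any model that satisfies Assumption 1, the corresponding part of Assumption 2 and, for comparison data, Assumption 3.

**Theorem 1.** *(i) For every $0<t\le t_0$ there are models $(T_0,\mu_0)$ and $(T_1,\mu_1)$, with profit functions $\pi_0$ and $\pi_1$, that have the following properties. They satisfy the same assumptions with $(a,\delta,\rho)$ replaced by $(a_0,\delta/2,\rho/2)$, and*
$$
T-te_d\subset T_0\subset T_1\subset T.
$$
*For all $n$ and $k$ there are $k$-contaminations under which every estimator $\tilde\pi$ satisfies*
$$
\max_{\theta\in\{0,1\}}\mathcal P_\theta\big(|\tilde\pi-\pi_\theta(q)|\ge ct\big)\ \ge\ \tfrac12\,\mathcal P\big(\mathrm{Bin}(n,CI(t))\le k\big).\tag{2}
$$

*(ii) Suppose also that $\mu$ has a density bounded by $b$ and that $|Q|\le b$, and let the constants depend on $b$. Then $\mu_0$ and $\mu_1$ have densities bounded by $3b$ and are within $Ct$ of $\mu$ in total variation. For price-profit or plan data under Assumption 2A, if $Q$ and $Z$ are independent under $\mu$, they can be kept independent under $\mu_0$ and $\mu_1$.*

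The next theorem shows that the estimators of Section 2.2 attain this bound.

**Theorem 2.** *If $0<t\le t_0$ and $nI(t)\ge C(k+1)$, then under every $k$-contamination*
$$
\mathcal P\big(|\hat\pi-\pi(q)|\ge t\big)\le C\exp\{-cnI(t)\}.
$$

The estimators do not use $a$ or $V$, and they are the same under Assumptions 2A and 2B.

To combine the theorems, let $\mathcal M(t)$ be the class of models $(T',\mu')$ that satisfy the relaxed assumptions in Theorem 1(i) and have $T-te_d\subset T'\subset T$.

**Corollary 1.** *Let $0<\eta\le1/8$ and $k+\log(1/\eta)\le cn$, and define $t_n$ by*
$$
nI(t_n)=k+\log(1/\eta).
$$
*Let $r_n$ be the infimum of the error bounds that an estimator can guarantee with probability $1-\eta$ over $\mathcal M(t_n)$ and all $k$-contaminations. Then $ct_n\le r_n\le Ct_n$.*

The neighborhood shrinks at the same rate as the error. Hence the lower bound describes the given technology, rather than a difficult technology elsewhere in a large class. Unlike in the benchmark of Cai and Low (2015), neither alternative is required to equal the given model.

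## 4 Examples

Three shapes illustrate the range of $V$. If $T$ is polyhedral and the optimal plan is unique, then $V(t)\asymp t^d$. If the boundary is twice continuously differentiable with positive curvature at the optimal plan, then $V(t)\asymp t^{(d+1)/2}$. If the optimal plans form a facet, then $V(t)\asymp t$.

Table 1: Order of the local minimax error for fixed $k$ and $\eta$

| Assumption | Data | Vertex | Curved | Facet |
|---|---|---|---|---|
| 2A | Comparison | $n^{-1/(2d)}$ | $n^{-2/(3d+1)}$ | $n^{-1/(d+1)}$ |
| 2A | Price-profit | $n^{-1/d}$ | $n^{-1/d}$ | $n^{-1/d}$ |
| 2A | Plan | $n^{-1/d}$ | $n^{-2/(d+1)}$ | $n^{-1}$ |
| 2B | Comparison | $n^{-1/(d+1)}$ | $n^{-1/(d+1)}$ | $n^{-1/(d+1)}$ |
| 2B | Price-profit | $n^{-1}$ | $n^{-2/(d+1)}$ | $n^{-1/d}$ |

The entry $n^{-2/(d+1)}$ for plan data is the familiar DEA rate, and the fourth row is the familiar FDH rate.

Under either assumption, restricting attention to comparison profits multiplies the sample size needed for error $t$ by a factor of order $1/V(t)$. Under Assumption 2A, this factor is itself the sample size needed when plans are observed.

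For a concrete case, let one input $x\ge0$ yield at most $\min(2x,2)$ units of output, and let $q=(1,1)$. Under Assumption 2A, the best rate from comparison profits is $n^{-1/4}$. Prices and profits give $n^{-1/2}$, and observing quantities does not improve that rate. If maximal output is $\sqrt x$, the three rates are $n^{-2/7}$, $n^{-1/2}$ and $n^{-2/3}$.

## 5 Conclusion and Discussion

We have found the local minimax error for the full profit frontier at a fixed price vector, when densities are bounded below but otherwise unrestricted. Under our assumptions, the parametric rate of the order-$\alpha$ estimator does not extend to $\alpha=1$ for any estimator based on comparison profits. With all prices and profits and Assumption 2A, it extends exactly when there are two goods.

The results concern orders of magnitude, and the numerical constants in our estimator were chosen to simplify the proof. Our alternatives do not have smooth densities, so the lower bounds leave open whether smoothness permits faster rates at some technologies. They also do not cover estimators that smooth the comparison profits with tuning parameters learned from individual prices, for which only the price-profit bound applies.

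## Appendix - Proofs and auxiliary lemmas

By Assumption 1 there is an optimal plan $z_*$ at $q$. Put $\varphi(x)=\pi(x,1)$ and $\ell(x)=(x,1)\cdot z_*$. For $0<t\le\delta$, let $D_t=\{z':z\in S_t\}$ and define
$$
\omega_t(v)=\frac1t\max_{y_1,y_2\in D_t}v\cdot(y_1-y_2),\qquad \|v\|_t=\max\Big\{\omega_t(v),\frac{2|v|}\rho\Big\},\qquad U_t=\{v:\|v\|_t\le1\}.
$$
By free disposal, $D_t$ has nonempty interior. John's (1948) theorem gives a point $y_0$ and a symmetric positive definite matrix $A$, both depending on $t$, such that
$$
y_0+A\mathbb B\subset D_t\subset y_0+mA\mathbb B,\tag{3}
$$
where $\mathbb B$ is the unit ball of $\mathbb R^m$.

**Lemma 1.** *Under Assumption 1, for $0<t\le\delta$ and $0<\lambda\le1$:*

*(a) $\lambda^dV(t)\le V(\lambda t)\le\lambda V(t)$ and $ct^d\le V(t)\le Ct$. In all five cases, $\lambda^{2d}I(t)\le I(\lambda t)\le\lambda I(t)$ and $ct^{2d}\le I(t)\le Ct$.*

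*(b) $U_t/2\subset U_{t/2}\subset U_t$.*

*(c) $V(t)\asymp t\det A$ and $|U_t|\asymp t^m/\det A$. Hence $|U_t|\,V(t)\asymp t^d$.*

*(d) If $\omega_t(v)\le1$, then the supremum defining $\varphi(u+v)$ is attained in $S_t$, and $\varphi(u+v)\le\ell(u+v)+t$.*

*Proof.* Convexity gives
$$
z_*+\lambda(S_t-z_*)\subset S_{\lambda t}.\tag{4}
$$
By free disposal, the section of $T$ on which $q\cdot z=\pi(q)-s$ projects onto $D_s$. Thus $V(t)=\int_0^t|D_s|\,ds$, where $D_s$ increases with $s$ and is bounded. Also, $S_t$ contains the simplex with vertices $z_*$ and $z_*-(t/q_j)e_j$, $j\le d$. These facts give (a). Part (b) follows from (4) and $D_{t/2}\subset D_t$.

By (4), $t|D_t|/d\le V(t)\le t|D_t|$. The simplex gives $\omega_t(v)\ge c|v|$, so $\|v\|_t\asymp\omega_t(v)$. By (3), $|D_t|\asymp\det A$ and $\omega_t(v)\asymp|Av|/t$. This proves (c).

For (d), take $z\in T$ and put $s=\pi(q)-q\cdot z$. If $s>t$, then $z_*+(t/s)(z-z_*)\in S_t$. Hence, for every $s$,
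$$
(u+v,1)\cdot z-\ell(u+v)=-s+v\cdot(z'-z_*')\le-s+\max(s,t)\,\omega_t(v).
$$
The right side is at most $t$, and it is at most zero when $s>t$. □

Since $2R\rho\le\delta$, part (d) with $t=\delta$ shows that $\pi(Q)$ is attained in $S_\delta$ for every $Q\in N_\rho$.

The next lemma constructs the perturbation used in the lower bound. It depends only on $d$. For a function $g$ on $\mathbb R^m\times\mathbb R$, let
$$
\mathcal R_\xi g(s)=\int g(w,s-\xi\cdot w)\,dw.
$$
This is the density of the image of $g(w,h)\,dw\,dh$ under the map $(w,h)\mapsto h+\xi\cdot w$.

Fix a smooth function $\beta:\mathbb R^m\to[0,1]$, supported in $\mathbb B/2$, with $\beta(0)=1$. Put
$$
\chi_0(w)=\frac{1-|w|^2/m^2}{4d},\qquad\chi_1=\chi_0+\varepsilon\beta.
$$

**Lemma 2.** *There is an $\varepsilon\in(0,1/(4d)]$ for which $\chi_1$ is concave, and there is a function*
$$
g(w,h)=\mathbf 1\{\chi_0(w)<h\le\chi_1(w)\}-g_0(w,h),
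$$
*such that:*

*(a) $|g_0|\le1/2$, and $g_0$ is supported in $(\mathbb B/2)\times[-1,0]$;*

*(b) $\int h^jg(w,h)\,dh=0$ for every $w$ and $0\le j<2d$;*

*(c) $\int_{\mathbb R^m}\|\mathcal R_\xi g\|_{L^1}\,d\xi<\infty$.*

*Proof.* Choose bounded functions $b_0,\dots,b_{2d-1}$, supported in $[-1,0]$, with $\int h^lb_j(h)\,dh=\mathbf 1\{j=l\}$ for $0\le j,l<2d$. The polynomials dual to the monomials on that interval will do. Define
$$
g_0(w,h)=\sum_{j<2d}b_j(h)\int_{\chi_0(w)}^{\chi_1(w)}s^j\,ds.
$$
Then (b) holds. For small $\varepsilon$, (a) holds and $\chi_1$ is concave, because $\chi_0$ has a constant negative definite Hessian.

For (c), take the Fourier transform in $h$:
$$
\Gamma(w,\tau)=\int g(w,h)e^{-i\tau h}dh=\int_{\chi_0(w)}^{\chi_1(w)}f_\tau(s)\,ds,\qquad f_\tau(s)=e^{-i\tau s}-\sum_{j<2d}s^j\int b_j(h)e^{-i\tau h}dh.
$$
The operation that takes $e^{-i\tau s}$ to $f_\tau$ annihilates polynomials of degree below $2d$. We may therefore replace the exponential by its Taylor remainder of order $2d$. It follows that, for $|\tau|\le1$, the function $f_\tau$ and its first $d-1$ derivatives are $O(|\tau|^{2d})$ on $[-1,1]$. For $|\tau|\ge1$ they are $O(|\tau|^{d-1})$.

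The function $\Gamma(\cdot,\tau)$ is smooth and supported in $\mathbb B/2$. Its derivatives of order $d$ involve derivatives of $f_\tau$ of order at most $d-1$. They are therefore bounded by $C\min(|\tau|^{2d},|\tau|^{d-1})$.

By Fubini's theorem, the Fourier transform of $\mathcal R_\xi g$ at $\tau$ is $\hat g(\tau\xi,\tau)$. This is the Fourier slice identity of tomography (Natterer, 1986). Applying Plancherel's theorem in $s$, substituting $\zeta=\tau\xi$, and applying it again in $w$, we obtain
$$
\begin{aligned}
\int|\xi|^{2d}\|\mathcal R_\xi g\|_{L^2}^2\,d\xi&=C\int|\tau|^{-m-2d}\int|\zeta|^{2d}|\hat g(\zeta,\tau)|^2\,d\zeta\,d\tau\\
&\le C\int|\tau|^{-m-2d}\min(|\tau|^{4d},|\tau|^{2d-2})\,d\tau<\infty.
\end{aligned}
$$
The support of $\mathcal R_\xi g$ lies in an interval of length $2+|\xi|$. Two applications of the Cauchy–Schwarz inequality give
$$
\int_{|\xi|\ge1}\|\mathcal R_\xi g\|_{L^1}d\xi\le C\Big(\int_{|\xi|\ge1}|\xi|^{1-2d}d\xi\Big)^{1/2}\Big(\int|\xi|^{2d}\|\mathcal R_\xi g\|_{L^2}^2d\xi\Big)^{1/2},
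$$
which is finite because $2d-1>m$. For $|\xi|<1$, use $\|\mathcal R_\xi g\|_{L^1}\le\|g\|_{L^1}$. □

We now place this perturbation inside an arbitrary technology. Fix $t\le\delta/4$ and introduce coordinates $(w,h)$ for plans by
$$
z'=y_0+Aw,\qquad q\cdot z=\pi(q)-t+th.
$$
Then $dz=t\det A\,dw\,dh$ and $S_t=T\cap\{h\ge0\}$. Moreover,
$$
(x,1)\cdot z=\pi(q)-t+(x-u)\cdot y_0+t(h+\xi\cdot w),\qquad\xi=A(x-u)/t.\tag{5}
$$
For $\theta\in\{0,1\}$, define
$$
T_\theta=\{z\in T:h\le\max(0,\chi_\theta(w))\}.
$$

**Lemma 3.** *Under Assumption 1:*

*(a) $T-te_d\subset T_0\subset T_1\subset T$. Each $T_\theta$ satisfies Assumption 1 with $\delta/2$ in place of $\delta$, and also Assumption 3 if $T$ does.*

*(b) $T$ contains $\{|w|\le1/2,\ h\le1/(2d)\}$, and $T_1\setminus T_0=\{\chi_0(w)<h\le\chi_1(w)\}$. Also $\pi_1(q)-\pi_0(q)=\varepsilon t$.*

*(c) $\pi_1(x,1)=\pi_0(x,1)$ whenever $|\xi|\ge1$.*

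*Proof.* (a) Subtracting $te_d$ lowers $h$ by one, and $h\le1$ on $T$. This gives the inclusions.

By (3), $\chi_\theta(w)\ge0$ on $S_t$. Thus $T_\theta$ is the union of the closed convex sets $T\cap\{h\le0\}$ and $S_t\cap\{h\le\chi_\theta(w)\}$. Both contain $T\cap\{h=0\}$, and every segment from one to the other meets that section. Hence $T_\theta$ is closed and convex. It contains a translate of $T$, so its recession cone contains $-\mathbb R^d_+$. Its plans within $\delta/2$ of the optimal profit lie in $S_\delta$. This gives Assumptions 1 and 3(ii).

For Assumption 3(i), let $z\in T_\theta$ be dominated by a plan $z^+\in T$ with the required signs. If $z^+\notin T_\theta$, then $z^+\in S_t$. The first point of $S_t$ on the segment from $z$ to $z^+$ either equals $z$ or has $h=0$. It therefore lies in $T_\theta$. It dominates $z$ and has the required signs by Assumption 3(ii).

(b) The set $T$ contains $\mathbb B\times\{0\}$ and the optimal plan $(w_*,1)$, where $|w_*|\le m$. It therefore contains
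$$
\tfrac1d(w_*,1)+\tfrac md(-w_*/m,0)=(0,1/d).
$$
Taking midpoints with $\mathbb B\times\{0\}$ and using free disposal gives the first claim. The others follow because $\chi_1\le1/(2d)$, $\chi_1=\chi_0$ outside $\mathbb B/2$, and both functions are maximized at zero.

(c) On $T_1\setminus T_0$ we have $h+\xi\cdot w\le1/(2d)+|\xi|/2\le|\xi|$. The point $(\xi/|\xi|,0)\in T_0$ attains the value $|\xi|$. Now use (5). □

**Theorem 1** *Proof.* We use the technologies of Lemma 3. In each case we construct $\mu_0$ and $\mu_1$ so that the total variation distance $\Delta$ between the two laws of one observation satisfies
$$
\Delta\le CI(t).\tag{6}
$$

*Step 1: the models under Assumption 2A.* Let $\mu_0$ be the law of $(Q,Z-te_d\mathbf 1\{Z\notin T_0\})$. Its plans lie in $T_0$, and $\mu_0\ge\mu$ on $\mathbb R^d\times T_0$.

Fix a smooth function $\psi:\mathbb R^d\to[0,a]$ that is supported in $N_\rho$ and equals $a$ on $N_{\rho/2}$. Then
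$$
\mu\ge\psi(Q)\,dQ\,dz\quad\text{on }\mathbb R^d\times S_\delta.\tag{7}
$$
Regard $g$ as a function of $z$ through the coordinates $(w,h)$, and put
$$
\mu_1=\mu_0+\psi(Q)g(z)\,dQ\,dz.
$$
The added measure has total mass zero. We have $g=1$ on $T_1\setminus T_0$. Elsewhere $|g|\le1/2$, and $g$ vanishes outside $S_{2t}\cap T_1$. By (7), $\mu_1$ is a probability measure with plans in $T_1$, and
$$
\mu_\theta\ge\tfrac12\psi(Q)\,dQ\,dz\quad\text{on }\mathbb R^d\times(S_\delta\cap T_\theta).
$$
Both models therefore satisfy the relaxed Assumption 2A.

*Step 2: plan data.* By Lemma 1(c),
$$
\int|g(z)|\,dz\le Ct\det A\le CV(t).\tag{8}
$$
This gives (6).

*Step 3: price-profit data under Assumption 2A.* Write $Q=s(x,1)$, so that $dQ=s^m\,ds\,dx$. By (5), the image of $g(z)\,dz$ under $z\mapsto Q\cdot z$ has total variation norm $t\det A\,\|\mathcal R_\xi g\|_{L^1}$. The integral $\int\psi(sx,s)s^m\,ds$ is bounded in $x$, and $dx=(t^m/\det A)\,d\xi$. Lemma 2(c) gives
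$$
\Delta\le C\,t\det A\cdot\frac{t^m}{\det A}\int\|\mathcal R_\xi g\|_{L^1}d\xi\le Ct^d.
$$

*Step 4: comparison data under Assumption 2A.* The probability of a blank is the same in both models. Fix $z\in S_\delta$. By Assumption 3(ii), we can parametrize $\mathcal C$ by $Q_j=q_j-s\zeta_j/z_j$, where $s\ge0$ and $\zeta$ lies in the unit simplex. Then $Q\cdot z=q\cdot z-s$. The image of $\psi\mathbf 1_{\mathcal C}\,dQ$ under $Q\mapsto Q\cdot z$ therefore has density
$$
\kappa(y,z)=(q\cdot z-y)_+^m\,H(q\cdot z-y,z),
$$
where
$$
H(s,z)=\frac1{\prod_j|z_j|}\int\psi\big((q_j-s\zeta_j/z_j)_{j\le d}\big)\,d\zeta_1\cdots d\zeta_m.
$$
For $s\ge0$ and $r\le|z_j|\le R$, the function $H$ has bounded derivatives up to order $d$, and it vanishes for $s\ge C$. We have
$$
\Delta\le\int\Big|\int\kappa(y,z)g(z)\,dz\Big|\,dy.
$$
The support of $g$ lies in the cylinder $\{|w|\le1/2,\ -1\le h\le1/(2d)\}$, which is contained in $S_{2t}$. We split the integral over $y$ into two parts.

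If $y\ge\pi(q)-2t$, then $\kappa\le Ct^m$ on the cylinder, and $\kappa=0$ for $y>\pi(q)$. By (8), these values of $y$ contribute at most $Ct^dV(t)$.

If $y<\pi(q)-2t$, then $q\cdot z-y>0$ on the cylinder. Hence $\kappa(y,\cdot)$ is smooth there, with bounded derivatives up to order $d$. For fixed $w$, the coordinate $z_d$ ranges over an interval of length at most $2t$. By Taylor's theorem, $\kappa$ is within $Ct^d$ of a polynomial in $h$ of degree below $d$. Lemma 2(b) and (8) bound the inner integral by $Ct^dV(t)$. Only $y\ge\pi(q)-C$ contributes, so (6) follows.

*Step 5: the models under Assumption 2B.* By Lemma 3(a),
$$
\pi(Q)-tQ_d\le\pi_0(Q)\le\pi_1(Q)\le\pi(Q),
$$
and $Q_d\le2$ on $N_\rho$. Let $\mu_0$ be the law of $(Q,\Pi-tQ_d\mathbf 1\{\Pi>\pi_0(Q)\})$. It is at least $a$ times Lebesgue measure on
$$
\Omega=\{(Q,y):Q\in N_\rho,\ \pi(Q)-\delta\le y\le\pi_0(Q)\}.
$$
Let $\nu$ be Lebesgue measure on the strip
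$$
\Sigma=\{(Q,y):Q\in N_{\rho/2},\ \pi_0(Q)<y\le\pi_1(Q)\}.
$$
We shall choose a map $\Phi:\Sigma\to\Omega$ that is a translation on each of at most $d+1$ measurable pieces, and put
$$
\mu_1=\mu_0+\frac a{2d+2}\,(\nu-\nu\circ\Phi^{-1}).
$$
The subtracted measure has density at most $a/2$. Both models therefore satisfy the relaxed Assumption 2B.

For price-profit data, take $\Phi(Q,y)=(Q,y-2t)$. Lemmas 3(c) and 1(c) give
$$
\Delta\le C|\Sigma|\le Ct\cdot\frac{t^m}{\det A}\le\frac{Ct^{d+1}}{V(t)}.
$$

For comparison data, use the same map except when $Q\in\mathcal C$ and $\max_j|Q_j-q_j|\ge2t/r$. In that case, move the first coordinate with $|Q_j-q_j|\ge2t/r$ by $2t/r$ toward $q_j$. Call the result $Q^+$, and set $\Phi(Q,y)=(Q^+,y)$. For small $t$, $Q^+\in\mathcal C\cap N_\rho$. Both $\pi(Q)$ and $\pi(Q^+)$ are attained in $S_\delta$, so Assumptions 1 and 3(ii) give
$$
\pi(Q)+2t\le\pi(Q^+)\le\pi(Q)+2Rt/r.
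$$
Thus $(Q^+,y)\in\Omega$ for small $t$. The map $\Phi$ changes the recorded observation only if $\max_j|Q_j-q_j|<2t/r$. That part of $\Sigma$ has volume at most $Ct^{d+1}$, which proves (6).

*Step 6: the testing argument.* We use the standard link between total variation and contamination (see, for example, Chen et al., 2018). Take $t_0$ small enough that $CI(t_0)\le1/2$. Couple the two samples so that their $i$th observations differ with probability $\Delta$, independently over $i$.

Under model 0 the adversary does nothing. Under model 1 it replaces the differing observations by their counterparts whenever there are at most $k$ of them. On that event the estimator has the same value in both models. By Lemma 3(b), it then errs by at least $\varepsilon t/2$ in one of them. Together with (6), this proves (2).

*Step 7: part (ii).* The map that defines $\mu_0$ preserves Lebesgue measure on each of two pieces, so $\mu_0$ has density at most $2b$. Passing to $\mu_1$ adds at most $b$. Each step moves mass at most $Ct$, because $V(t)\le Ct$, $\pi-\pi_0\le tQ_d$ wherever $\pi$ is finite, and $|Q|\le b$.

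Now let $Q$ and $Z$ be independent, and let $p$ be the density of $Q$. Assumption 2A implies that the density of $Z$ is at least $a|N_\rho|$ on $S_\delta$, and that $p\ge aV(\delta)$ on $N_\rho$. Replace $\psi$ by $a|N_\rho|p$. This function satisfies (7), is bounded by $b$, has bounded support and is at least $c$ on $N_\rho$. Steps 1 to 3 use no other property of $\psi$, and they now produce product measures. □

It remains to prove the upper bound. For $t\le\tau_0$, put
$$
\varphi_t(x)=\max_{z\in S_t}(x,1)\cdot z,\qquad F_t=u+\{v:\|v\|_t\le160,\ |v|\le\rho\}.
$$
Call firm $i$ *$t$-good* if $Y_i\ge\varphi_t(X_i)-t$. Let $E_t$ be the event that, before contamination, every translate of $U_t/320$ contained in $F_t$ contains $X_i$ for more than $2k$ firms that are $t$-good. In the next two lemmas, $I$ and the estimator are those for price-profit data.

**Lemma 4.** *Under Assumptions 1 and 2, if $t\le\tau_0$ and $nI(t)\ge C(k+1)$, then $\mathcal P(E_t^c)\le Ce^{-cnI(t)}$.*

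*Proof.* The centers of the translates in question lie in $u+160U_t$. Choose among them a maximal set whose points are more than $1/640$ apart in $\|\cdot\|_t$. By comparison of volumes, its size is bounded in terms of $d$. Call the translates of $U_t/640$ centered at these points *cells*. Each cell lies in $F_t$, and each translate in the definition of $E_t$ contains a cell.

Suppose Assumption 2A holds. For $x\in F_t$, the range of $(x,1)\cdot z$ over $S_t$ has length at most $161t$. Shrink $S_t$ by the factor $1/161$ toward a maximizer. The result is a set of volume $161^{-d}V(t)$, all of whose plans make a firm with relative prices $x$ $t$-good. Thus a firm is $t$-good and in a given cell with probability at least
$$
c|U_t|V(t)\ge ct^d.
$$
Under Assumption 2B, every firm with $Y_i\ge\varphi(X_i)-t$ is $t$-good. The same probability is then at least $ct|U_t|\ge ct^{d+1}/V(t)$.

Apply the bound $\mathcal P(\mathrm{Bin}(n,p)\le np/2)\le e^{-np/8}$ to each cell. □

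**Lemma 5.** *Let $t=\tau_j$. Suppose that Assumption 1 holds, that $E_t$ occurs, and that*
$$
U_t/160\subset K_j\subset U_t/2.\tag{9}
$$
*Then, under every $k$-contamination, $|L_{K_j}(u)-\pi(q)|\le t$, and (9) holds with $j+1$ in place of $j$.*

*Proof.* Write $L=L_{K_j}$. We first show that
$$
L(u+v)\ge\varphi_t(u+v)-t\qquad\text{if }\|v\|_t\le80\text{ and }|v|\le\rho/2.\tag{10}
$$
Put $x=u+v$, so that $x+K_j\subset F_t$. Let $\ell_x$ be an affine minorant of $\varphi_t$ that equals it at $x$. Suppose that $\lambda$ is affine and $\lambda(x)<\varphi_t(x)-t$. Then $\lambda<\ell_x-t$ on a closed half-space whose boundary passes through $x$.

The intersection of this half-space with $x+U_t/160$ contains a translate of $U_t/320$. Indeed, we can center it at $x+v_0/320$, where $v_0$ is a point of $U_t$ farthest in the direction of the half-space. After contamination, this translate still contains more than $k$ firms that are $t$-good. All of them have $X_i\in x+K_j$ and $Y_i>\lambda(X_i)$. So $\lambda$ is not feasible in the definition of $L(x)$, which proves (10).

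If $\|v\|_t\le1/2$, then $u+v+K_j\subset u+U_t$. By Lemma 1(d), only replaced observations in this window can lie above $\ell+t$. Hence
$$
L(u+v)\le\ell(u+v)+t\qquad\text{if }\|v\|_t\le1/2.\tag{11}
$$
Since $\varphi_t(u)=\ell(u)=\pi(q)$, (10) and (11) give $|L(u)-\pi(q)|\le t$. Inequality (10) applies to every $v\in G_j$, so all values in (1) are finite.

By (11), every $v\in G_j$ with $\|v\|_t\le1/2$ satisfies (1). On the other hand,
$$
\varphi_t(u+v)+\varphi_t(u-v)\ge2\pi(q)-2t+t\omega_t(v).
$$
By (10), the left side of (1) is therefore at least $t(\omega_t(v)-6)$. Every $v\in G_j$ that satisfies (1) thus has $\|v\|_t\le10$, and $H_j\subset10U_t$.

Let $f$ be any linear functional whose maximum over $U_t$ is one. Choose $v\in\frac38U_t$ with $f(v)=3/8$. By (9) and the choice of $G_j$, some $\tilde v\in G_j$ has $\|\tilde v-v\|_t\le1/8$. Then $\|\tilde v\|_t\le1/2$, so $\tilde v\in H_j$, and $f(\tilde v)\ge1/4$. Hence $U_t/4\subset H_j$.

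We conclude that $U_t/160\subset K_{j+1}\subset U_t/4$. Lemma 1(b) completes the proof. □

**Theorem 2** *Proof.* Consider price-profit data, and let $t\le\tau_0$. Let $J$ be the smallest integer with $3\tau_J<t$, so that $\tau_J\ge t/6$. Since $I(t)\le Ct$, the hypothesis on $nI(t)$, with a large enough constant, gives $J\le\lceil\log_2n\rceil$.

We have $\omega_{\tau_0}(v)\le2|v|/\rho$, so $K_0=U_{\tau_0}/2$. On the event $\bigcap_{j\le J}E_{\tau_j}$, Lemma 5 therefore applies successively for $j=0,\dots,J$. By induction, each interval used to define $\hat\pi_j$ contains $\pi(q)$, and $|\hat\pi_j-\pi(q)|\le\tau_j$. Later steps move the estimate by at most $2\sum_{j>J}\tau_j=2\tau_J$. Thus $|\hat\pi-\pi(q)|<t$ on this event. By Lemmas 4 and 1(a), its complement has probability at most
$$
C\sum_{l\ge0}\exp\{-c2^lnI(t)\}\le Ce^{-cnI(t)}.
$$

For plan or comparison data, every uncontaminated value is at most $\pi(q)$. If more than $2k$ of them exceed $\pi(q)-t$, then $\pi(q)-t<\hat\pi\le\pi(q)$ after contamination. By the binomial bound in Lemma 4, it suffices to show that one observation gives such a value with probability at least $cI(t)$.

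For plan data, use the event $Z\in S_{t/2}$. For comparison data, require $Q\in\mathcal C$ and $|Q-q|\le t/(4R)$, a set of volume at least $ct^d$ that lies in $N_\rho$ for small $t$. Under Assumption 2A, require also $Z\in S_{t/4}$. Under Assumption 2B, require also $\Pi\ge\pi(Q)-t/4$. In both cases $\Pi\ge\pi(q)-t/2$. Each of the three events has probability at least $cI(t)$. □

**Corollary 1** *Proof.* By Lemma 1(a) and the continuity of $V$, the number $t_n$ is well defined. It is as small as needed when the constant in the hypothesis is small.

For the lower bound, apply Theorem 1 with $t=\lambda t_n$, and put $\gamma=CI(t)\le1/2$. For a small constant $\lambda$, Lemma 1(a) gives $n\gamma\le(k+\log(1/\eta))/8$. If $k\ge\log(1/\eta)$, Markov's inequality shows that the right side of (2) is at least $1/4$. Otherwise it is at least
$$
\tfrac12(1-\gamma)^n\ge\tfrac12e^{-2n\gamma}\ge\tfrac12\sqrt\eta.
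$$
Both bounds exceed $\eta$, and both models belong to $\mathcal M(t_n)$.

For the upper bound, take a model in $\mathcal M(t_n)$, with corresponding functions $V'$ and $I'$. The inclusions that define this class give
$$
V(s-t_n)\le V'(s)\le V(s+t_n)\qquad\text{for }2t_n\le s\le\delta/2.
$$
By Lemma 1(a), $I'(\Lambda t_n)\ge c\Lambda I(t_n)$ whenever $2\le\Lambda\le\delta/(2t_n)$. Apply Theorem 2, with the relaxed constants, at $t=\Lambda t_n$ for a large constant $\Lambda$. □
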